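# The Optimal Sampling Complexity of Non-Convex Learning with χ² and Cressie–Read Distributionally Robust Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Subsampling makes distributionally robust optimization (DRO) tractable on large datasets, but it biases the robust loss, and the usual remedy is a large subsample in every iteration. We determine, up to logarithmic factors, how much sampling is really needed when the losses are non-convex. For a Cressie–Read divergence ball of order $k\in(1,2]$ and any fixed radius, finding an $\epsilon$-stationary point of the robust loss on a large dataset takes $\tilde\Theta(\epsilon^{-2q})$ loss evaluations, where $q=k/(k-1)$. The upper bound is independent of the dataset size and the dimension, and needs no non-degeneracy condition. For the $\chi^2$ ball it is $\tilde O(\epsilon^{-4})$, the rate of stochastic gradient descent without robustness. The best previously published bound was $O(\epsilon^{-11})$, for a related criterion. Our algorithm never estimates the robust loss accurately while it descends. It assumes a value, lowers that value on a fixed schedule, and afterwards finds by bisection an iterate at which the assumption was correct.

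## 1 Introduction

Let $\xi_1,\dots,\xi_N$ be training data and $l(\theta,\xi)$ the loss of a model with parameters $\theta\in\mathbb R^d$. DRO with a $\phi$-divergence constraint of radius $\rho>0$ minimizes the robust loss

$$
R(\theta)=\max_{P\in\mathcal P}\sum_{n=1}^N p_n\,l(\theta,\xi_n),\qquad
\mathcal P=\Big\{P\ge0\ \Big|\ \sum_n p_n=1,\ \frac1N\sum_n\phi(Np_n)\le\rho\Big\}. \tag{1}
$$

We study the Cressie–Read divergences $\phi(s)=(s^k-ks+k-1)/(k(k-1))$ with $1<k\le2$, and write $q=k/(k-1)\ge2$. The case $k=q=2$ is the modified $\chi^2$-divergence, up to a factor of two.

**DRO and Subsampling:** The maximization in (1) couples all $N$ losses. Ghosh, Squillante and Wollega (2018) restrict it to a subsample, and remove the resulting bias by growing the subsample until it is the whole dataset. Their analysis takes $\rho=O(1/N)$ and excludes a neighborhood of the parameters at which all losses coincide. For non-convex losses it also assumes that $\nabla R$ is Lipschitz. They study the balance between error and computational effort for strongly convex losses, and leave the non-convex case open.

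**Goal:** We seek the least effort, over all algorithms, needed to find a nearly stationary point of $R$ when the losses are non-convex, $N$ is large, and none of these restrictions is imposed. The obstacle is that $R$ has kinks, so an error of order $\epsilon^2$ in its *values* can change which points are $\epsilon$-stationary. Estimating one value to that accuracy takes order $\epsilon^{-2q}$ samples (Duchi and Namkoong 2021), and a descent method may take $\epsilon^{-2}$ steps.

**Related Work:** Levy et al. (2020) give bounds independent of $N$ for convex losses. Li (2026) studies the estimation of a single robust value for general $\phi$. For non-convex losses, Jin et al. (2021) treat the penalized formulation, and Qi et al. (2022) treat the Kullback–Leibler constraint with a multiplier bounded away from zero.

The closest work is Zhang et al. (2024), who consider (1) for the same range of $k$ with bounded smooth losses. They need $O(\epsilon^{-3q-5})$ evaluations to make the gradient of a smoothed dual objective smaller than $\epsilon$ at $\epsilon$-optimal multipliers. We use instead the standard criterion for the non-smooth function $R$ itself (Davis and Drusvyatskiy 2019). For that criterion, the stochastic subgradient method combined with the bias bound of Levy et al. gives $\tilde O(\epsilon^{-8})$ for $\chi^2$. Variance-reduced prox-linear methods reach $O(\epsilon^{-5})$ for a convex Lipschitz function of an expectation (Zhang and Xiao 2020), but the outer function that arises here, $t\mapsto t^{1/q}$, is neither convex nor Lipschitz.

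**Our Contributions:** Theorem 5 finds an $\epsilon$-stationary point of $R$, at the exact radius $\rho$, with $\tilde O(\epsilon^{-2q})$ evaluations. The losses need only be bounded, Lipschitz and weakly convex. Theorem 6 shows that every randomized algorithm needs $\Omega(\epsilon^{-2q})$ evaluations, even for smooth losses in one dimension. Up to logarithms, the entire optimization thus costs as much as estimating the objective once to accuracy $\epsilon^2$.

Two ideas drive the upper bound. The first is to calibrate small subsamples against an assumed value of the objective, and to check the assumption only at the end. The second is an estimator whose error is bounded by the convexity gap of the proposed step (Theorem 4), so that taking half the step pays for the error.

We also use several known tools: heavy-tailed mean estimation (Bubeck, Cesa-Bianchi and Lugosi 2013), gradient clipping (e.g., Gorbunov, Danilova and Gasnikov 2020), and nested difference estimators (Zhou, Xu and Gu 2018; Woodruff and Zhou 2021). The lower bound adapts the rare-outlier idea of Duchi and Namkoong (2021) to stationarity. All proofs are in the supplement.

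## 2 Algorithm and Analysis

**Assumption 1.** Each $l(\cdot,\xi_n)$ maps $\mathbb R^d$ into $[0,1]$, is $1$-Lipschitz, and becomes convex when $\frac12\|\theta\|^2$ is added.

Every loss with values in $[0,1]$ and a $1$-Lipschitz gradient satisfies this assumption, and other constants reduce to it by rescaling. An *evaluation* returns $l(\theta,\xi_n)$ and a subgradient, for one pair $(\theta,n)$.

The function $R+\frac12\|\cdot\|^2$ is convex. By Danskin's theorem, $\partial R(\theta)$ consists of the sums $\sum_np_n^*g_n$, where $P^*$ is optimal in (1) and $g_n\in\partial l(\theta,\xi_n)$. We call $\theta$ **$\epsilon$-stationary** if some $\theta'$ with $\|\theta'-\theta\|\le\epsilon$ has a subgradient of $R$ of norm at most $\epsilon$.

Let $l(\theta)$ denote the random variable $l(\theta,\xi_n)$ with $n$ uniform, and let $\|X\|_q=(\mathbb E|X|^q)^{1/q}$. In terms of $w_n=Np_n$, the divergence constraint reads $\|w\|_k\le c$, where $c=(1+k(k-1)\rho)^{1/k}>1$. Duality gives (Duchi and Namkoong 2021, Lemma 1)

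$$
R(\theta)=\min_{\lambda\in\mathbb R}\{\lambda+c\,m(\theta,\lambda)\},\qquad m(\theta,\lambda)=\|(l(\theta)-\lambda)_+\|_q . \tag{2}
$$

Throughout, $\delta=\epsilon^2$, the allowed failure probability is $\eta\in(0,1/3]$, and $\Lambda=\log(1/(\epsilon\eta))$. All constants depend only on $k$ and $\rho$, and $\epsilon$ is below a sufficiently small such constant.

We work with a slight perturbation of the dual objective:

$$
F(\theta,\lambda)=\lambda+\psi(m(\theta,\lambda)),\qquad \psi(a)=ca-A\delta\log(1+a/\epsilon).
$$

The constant $A$ is fixed in Section 2.3. We take $\epsilon$ small enough that $A\epsilon\le(c-1)/2$ and $A\epsilon^{1/k}\le1$. Then $\psi$ is convex on $[0,\infty)$ and $1<(c+1)/2\le\psi'\le c$. Since $m(\theta,\lambda)\ge-\lambda$, we have $F\ge0$.

A *state* is a triple $(\theta,\lambda,v)$ with *level* $v\le1$. It is **valid** if $F(\theta,\lambda)\le v$. For a valid state, the computable number

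$$
a=\psi^{-1}(v-\lambda)
$$

is an upper bound on the unknown norm $m=m(\theta,\lambda)$. Moreover $\psi(a)\le1+m\le1+a$, so $a\le\bar a:=2/(c-1)$.

---

**Algorithm 1: Level Sweep with Bisection**

**Given:** $\theta_0$. Set $\lambda_0=1$, $T=\lceil1/\delta\rceil$ and $v_t=1-t\delta$.

1. **For** $t=0,\dots,T-1$:
   - Compute the tail table of $\theta_t$ (Proposition 3).
   - If $0\le v_t-\lambda_t\le\psi(\bar a)$, generate candidates $(y,s)$ for the state $(\theta_t,\lambda_t,v_t)$ (Proposition 1), and compute the estimate $\hat v$ in (6) for each.
   - If some candidate has $\hat v\le v_t-7\delta$, *accept* one such candidate and set $(\theta_{t+1},\lambda_{t+1})=(\theta_t+y/2,\ \lambda_t+s/2)$. Otherwise leave $(\theta_t,\lambda_t)$ unchanged.
2. Set $t_-=0$ and $t_+=T$. **While** $t_+-t_->1$:
   - Let $t=\lfloor(t_-+t_+)/2\rfloor$, and estimate $F(\theta_t,\lambda_t)$ to within $\delta/2$.
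   - If the estimate is at most $v_t-\delta/2$, set $t_-=t$. Otherwise set $t_+=t$.
3. **Return** $\theta_{t_-}$.

---

The level falls by $\delta$ in every iteration, whether or not the iterate moves, so it eventually overtakes $F$. We will show that a move from a valid state keeps $F$ safely below the level. The level can therefore catch up with $F$ only while the iterate stands still. At that moment the assumed value is accurate, so the absence of a move certifies stationarity.

Each randomized subroutine draws fresh indices uniformly with replacement. It is repeated $O(\Lambda)$ times, so that its guarantee fails with conditional probability at most $(\epsilon\eta)^{10}$. A run involves $O(\epsilon^{-3}\Lambda^3)$ such guarantees, so with probability at least $1-\eta$ none fails. Statements about the algorithm refer to this event.

### 2.1 Solving the Local Problem

Fix a state, and put $b=(a+\epsilon)/8$. For a step $y$ in $\theta$ and a shift $s$ in $\lambda$, define

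$$
u_{y,s}=\big(l(\theta+y)+\tfrac12\|y\|^2-\lambda-s\big)_+,\qquad
\mu(y,s)=\|u_{y,s}\|_q,\qquad
f(y,s)=\lambda+s+\psi(\mu(y,s)).
$$

All three are convex in $(y,s)$. Also $f(y,s)\ge F(\theta+y,\lambda+s)$, with equality at $(0,0)$. The trust region and the available gain are

$$
\mathcal B=\{(y,s):\|y\|\le\epsilon,\ |s|\le b\},\qquad \Gamma=f(0,0)-\min_{\mathcal B}f .
$$

Let $\mathcal S$ consist of $0$ and the numbers $\pm2^{-j}b$, $j\ge0$, of absolute value at least $\delta/2$.

**Proposition 1.** With $O(\epsilon^{-q}\Lambda^3)$ evaluations one can generate $O(\Lambda^3)$ candidates in $\mathcal B$ with the following property. If the state is valid, then for every $s\in\mathcal S$ some candidate $(y,s)$ satisfies $\mu(y,s)\le\min_{\|y'\|\le\epsilon}\mu(y',s)+\delta$.

The dual objective can be almost flat in $\lambda$ far beyond $\mathcal B$. A small gain on $\mathcal B$ would therefore not ordinarily certify stationarity of $R$. The logarithmic term in $\psi$ is there to make it do so.

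**Proposition 2.** Let $K\ge1$ be a constant and $A=17cK$. If a valid state has $\Gamma\le K\delta$, then $\theta$ is $O(\epsilon)$-stationary.

### 2.2 Small-Sample Approximation of the Objective

For a random variable $X$, let $\hat{\mathbb E}_\sigma X$ be the median of $O(\Lambda)$ independent sample means, each over $\lceil(16/\sigma)^q\rceil$ indices. For $0<\sigma\le1$, Section A.2 shows that

$$
|\hat{\mathbb E}_\sigma X-\mathbb EX|\le\sigma\|X\|_k. \tag{3}
$$

For a small constant $\kappa\in(0,1]$, we now fix

$$
\sigma=\kappa\delta^{1/k}\le\kappa\epsilon,\qquad \tau=\sigma\epsilon^{1/q}.
$$

Small subsamples miss rare large losses. We account for these with a coarse table, which draws its larger subsamples only occasionally.

**Proposition 3.** With $O(\delta^{-q}\Lambda^{q+1})$ evaluations over the whole run, one can compute in each iteration $t$ non-negative estimates of $m(\theta_t,x)$, accurate to within $\tau$, for all $x\in\{0,\epsilon,2\epsilon,\dots\}$.

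Fix a candidate $(y,s)\in\mathcal B$, and write $u=u_{0,0}$ and $u'=u_{y,s}$. Call the candidate *short* if $|s|\le4\epsilon$, and *long* otherwise. Set

$$
\beta=1\quad\text{(short)},\qquad \beta=1-\frac{s}{ca}\quad\text{(long)}.
$$

For a long candidate, $\beta$ is the factor by which $a$ must change to keep $\lambda+ca$ constant.

For the analysis of a valid state, we place the unknown slack $\zeta=a^q-m^q\ge0$ on one fictitious data point. Give pairs the $L^q$ norm $\|(X,x)\|=(\mathbb E|X|^q+|x|^q)^{1/q}$, and define

$$
\mathbf u=(u,\zeta^{1/q}),\quad \mathbf u'=(u',\beta\zeta^{1/q}),\quad
a'=\max\{a/2,\|\mathbf u'\|\},\quad v'=\lambda+s+\psi(a').
$$

Thus $\|\mathbf u\|=a$ and $v'\ge f(y,s)$. The *convexity gap* of the candidate is

$$
J=\frac{a+a'}2-\Big\|\frac{\mathbf u+\mathbf u'}2\Big\|\ge0 .
$$

Convexity gives $u_{y/2,s/2}\le(u+u')/2$, so $\mu(y/2,s/2)\le(a+a')/2-J$. Since $\psi$ is convex with $\psi'\ge1$,

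$$
f(y/2,s/2)\le\frac{v+v'}2-J. \tag{4}
$$

To estimate $v'$, let $x$ be the smallest non-negative multiple of $\epsilon$ with $x\ge\lambda+2ca$. Let $u_0=(l(\theta)-x)_+$ and $m_0=\|u_0\|_q$, and let $\hat m_0$ be the tabulated estimate of $m_0$. With

$$
Y=u'^q-\beta^qu^q-(1-\beta^q)u_0^q,
$$

we have the identity

$$
\|\mathbf u'\|^q=\beta^qa^q+(1-\beta^q)m_0^q+\mathbb EY. \tag{5}
$$

One draw of $Y$ costs two evaluations. The algorithm computes

$$
\hat a=\max\big\{(a/2)^q,\ \beta^qa^q+(1-\beta^q)\hat m_0^q+\hat{\mathbb E}_\sigma Y\big\}^{1/q},\qquad
\hat v=\lambda+s+\psi(\hat a). \tag{6}
$$

**Theorem 4.** There is a constant $\kappa$, independent of $A$, such that for every candidate at a valid state,

$$
|\hat v-v'|\le\tfrac1{16}\big(\delta+J+|v'-v|\big).
$$

This error can be far larger than $\delta$, but (4) absorbs it.

**Corollary 1.** There is a constant $K\ge1$, independent of $A$, such that at a valid state:

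(i) an accepted candidate satisfies $F(\theta+y/2,\lambda+s/2)\le v-3\delta$;

(ii) if $F(\theta,\lambda)\ge v-2\delta$ and no candidate is accepted, then $\Gamma\le K\delta$.

### 2.3 Convergence of Algorithm 1

We take $\kappa$ from Theorem 4, then $K$ from Corollary 1, and then $A=17cK$.

**Theorem 5.** Let $1<k\le2$ and $\rho>0$, and suppose Assumption 1 holds. For every $N$, $d$ and $\theta_0$, Algorithm 1 makes $O(\epsilon^{-2q}\Lambda^{q+2})$ evaluations. With probability at least $1-\eta$, it returns an $O(\epsilon)$-stationary point of $R$.

Running the algorithm with $\epsilon$ divided by a constant gives an $\epsilon$-stationary point at the same order of cost. The exponent cannot be improved.

**Theorem 6.** Let $1<k\le2$, $\rho>0$, $d=1$ and $N\ge\epsilon^{-2q}$. Suppose a randomized algorithm makes at most $Q$ adaptively chosen evaluations, and returns an $\epsilon$-stationary point with probability at least $2/3$ whenever the losses satisfy Assumption 1 and have $1$-Lipschitz derivatives. Then $Q=\Omega(\epsilon^{-2q})$.

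In the hard instance, all losses except a few outliers lie within $O(\epsilon^2)$ of one another. The near-coincidence of losses, the degeneracy that Ghosh, Squillante and Wollega set aside, is thus enough to force the worst-case cost.

**In Summary.** For fixed $k\in(1,2]$ and $\rho$, the complexity of large-scale non-convex DRO is $\tilde\Theta(\epsilon^{-2q})$, and in particular $\tilde\Theta(\epsilon^{-4})$ for $\chi^2$. We have not optimized the constants or the logarithms, and we report no experiments. Orders $k>2$ and the Kullback–Leibler limit are not covered.

## References

von Bahr, B.; and Esseen, C.-G. 1965. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* 36.

Bubeck, S.; Cesa-Bianchi, N.; and Lugosi, G. 2013. Bandits with heavy tail. *IEEE Trans. Inform. Theory* 59.

Clarkson, J. A. 1936. Uniformly convex spaces. *Trans. Amer. Math. Soc.* 40.

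Davis, D.; and Drusvyatskiy, D. 2019. Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.* 29.

Duchi, J. C.; and Namkoong, H. 2021. Learning models with uniform performance via distributionally robust optimization. *Ann. Statist.* 49.

Ghosh, S.; Squillante, M. S.; and Wollega, E. D. 2018. Efficient stochastic gradient descent for learning with distributionally robust optimization. arXiv:1805.08728.

Gorbunov, E.; Danilova, M.; and Gasnikov, A. 2020. Stochastic optimization with heavy-tailed noise via accelerated gradient clipping. *NeurIPS*.

Jin, J.; Zhang, B.; Wang, H.; and Wang, L. 2021. Non-convex distributionally robust optimization: Non-asymptotic analysis. arXiv:2110.12459.

Levy, D.; Carmon, Y.; Duchi, J. C.; and Sidford, A. 2020. Large-scale methods for distributionally robust optimization. arXiv:2010.05893.

Li, Y. 2026. Sample average approximation for distributionally robust optimization with $\phi$-divergences. arXiv:2604.10855.

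Qi, Q.; Lyu, J.; Chan, K.-S.; Bai, E.-W.; and Yang, T. 2022. Stochastic constrained DRO with a complexity independent of sample size. arXiv:2210.05740.

Woodruff, D. P.; and Zhou, S. 2021. Tight bounds for adversarially robust streams and sliding windows via difference estimators. *FOCS*.

Zhang, J.; and Xiao, L. 2020. Stochastic variance-reduced prox-linear algorithms for nonconvex composite optimization. arXiv:2004.04357.

Zhang, Q.; Zhou, Y.; Prater-Bennette, A.; Shen, L.; and Zou, S. 2024. Large-scale non-convex stochastic constrained distributionally robust optimization. arXiv:2404.01200.

Zhou, D.; Xu, P.; and Gu, Q. 2018. Stochastic nested variance reduction for nonconvex optimization. *NeurIPS*.

# Supplement

## A Proofs of Results

Section A.1 proves Propositions 1 and 2. Section A.2 proves Proposition 3, Theorem 4 and Corollary 1. Section A.3 proves Theorems 5 and 6. The letter $C$ denotes a constant that may change from line to line and does not depend on $A$ or $\kappa$. We repeatedly use

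$$
|x^q-z^q|\ge z^{q-1}|x-z|\qquad(x,z\ge0). \tag{7}
$$

### A.1 Solving the Local Problem

**Proof of Proposition 1:** Fix $s\in\mathcal S$ and drop it from the notation. Let $y_*$ minimize $\mu$ over $\|y\|\le\epsilon$, and put $\mu_*=\mu(y_*)$ and $h=2^{-q-2}\delta$. For a scale guess $\omega\ge h$, set

$$
S=\frac{16q\epsilon\omega}{h},\qquad \gamma=\frac{h}{8q\omega S^{q-2}},\qquad M=\Big\lceil\Big(\frac{16q\epsilon}h\Big)^q\Big\rceil=O(\epsilon^{-q}).
$$

Run $M$ steps of projected stochastic subgradient descent on the ball, starting from $y_1=0$, with step size $\gamma$. Step $i$ uses the direction $\min\{u_{y_i},S\}^{q-1}g_i$, where $u_{y_i}$ and its subgradient $g_i$ are evaluated at a fresh index. Note that $\|g_i\|\le2$.

Without the clipping at $S$, this direction is an unbiased subgradient of the convex function $\mu^q/q$. Clipping adds a bias of norm at most $2\mu(y_i)^q/S$, and leaves a second moment of at most $4S^{q-2}\mu(y_i)^q$. Let $\bar Q$ be the expectation of $M^{-1}\sum_i\mu(y_i)^q$. Telescoping $\|y_i-y_*\|^2$ and using $\|y_i-y_*\|\le2\epsilon$ gives

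$$
\bar Q-\mu_*^q\le\frac{q\epsilon^2}{2\gamma M}+q\Big(2\gamma S^{q-2}+\frac{4\epsilon}S\Big)\bar Q\le\frac h{2\omega}\,(\omega^q+\bar Q).
$$

Put $\nu=\max\{h,\mu_*\}$ and suppose $\nu\le\omega\le2\nu$. Rearranging gives $\bar Q-\mu_*^q\le2h\omega^{q-1}$. By the Jensen and Markov inequalities, with probability at least $1/2$ the average iterate $\bar y$ satisfies

$$
\mu(\bar y)^q\le\mu_*^q+4h\omega^{q-1}\le\nu^q+2^{q+1}h\nu^{q-1}.
$$

Then (7) yields $\mu(\bar y)\le\nu+2^{q+1}h\le\mu_*+\delta$.

At a valid state $\mu_*\le a+b$, so one of the $O(\Lambda)$ guesses $\omega=2^ih\le2(a+b+\delta)$, $i\ge0$, lies in $[\nu,2\nu]$. Make $O(\Lambda)$ runs for each guess and each of the $O(\Lambda)$ shifts, and list all the outputs. ∎

**Proof of Proposition 2:** Fix $y$ with $\|y\|\le\epsilon$, and let $s\in\mathbb R$ minimize $s+c\mu(y,s)$. Put $D=\mu(y,s)-m\ge-m$ and $G=-(s+cD)$. By (2),

$$
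R(\theta+y)+\tfrac12\|y\|^2=\lambda+cm-G\ge R(\theta)-G. \tag{8}
$$

We claim that $G\le8c(K+A)\delta$. We may assume $G>0$, which implies $s<cm$.

Let $b_0=(m+\epsilon)/8\le b$. If $0<r\le1/2$ and $r|s|\le b_0$, then $(ry,rs)\in\mathcal B$, and convexity gives $\mu(ry,rs)\le m+rD$. Hence $-K\delta\le rs+\psi(m+rD)-\psi(m)$, that is,

$$
rG+A\delta\log\Big(1+\frac{rD}{m+\epsilon}\Big)\le K\delta. \tag{9}
$$

The logarithm is at least $-\log2$, so $rG\le(K+A)\delta$. If $s\ge-c(m+\epsilon)$, we may take $r=1/(8c)$, which proves the claim.

Otherwise take $r=b_0/|s|\le1/8$. Since $b_0\ge\epsilon/8$ and $\epsilon$ is small, $crD=b_0-rG\ge b_0/2$. The logarithm in (9) is then at least $\log(1+1/(16c))>1/(17c)$. This contradicts (9), because $A=17cK$. The claim follows.

By (8), there is a constant $K_1>0$ with $R(\theta+y)\ge R(\theta)-K_1\delta$ whenever $\|y\|\le\epsilon$. The function $R(\theta+y)+2K_1\|y\|^2$ is therefore larger on the boundary of this ball than at its center, and has an interior minimizer $y$. At that point $-4K_1y\in\partial R(\theta+y)$, and this vector has norm at most $4K_1\epsilon$. ∎

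### A.2 Small-Sample Approximation of the Objective

For independent centered variables and $1\le k\le2$, von Bahr and Esseen (1965) prove that $\mathbb E|\sum_iZ_i|^k\le2\sum_i\mathbb E|Z_i|^k$. The mean $\bar X$ of $M$ copies of $X$ therefore satisfies $\|\bar X-\mathbb EX\|_k\le4M^{-1/q}\|X\|_k$. If $M\ge(16/\sigma)^q$, its error exceeds $\sigma\|X\|_k$ with probability at most $1/4$. Taking the median proves (3).

**Lemma 7.** Let $0\le U\le V\le U+D$ pointwise, and let $0<h\le D$. Given a non-negative estimate $z$ of $\|U\|_q$ with error at most $h_0$, one can compute a non-negative estimate of $\|V\|_q$ with error at most $h_0+h$, using $O((D/h)^q\Lambda)$ draws of $(U,V)$.

*Proof.* The variable $X=V^q-U^q$ lies in $[0,qDV^{q-1}]$, so $\|X\|_k\le qD\|V\|_q^{q-1}$. By (3), the estimate $\hat X=\hat{\mathbb E}_{h/(qD)}X\ge0$ has error at most $h\|V\|_q^{q-1}$. By (7), $(\|U\|_q^q+\hat X)^{1/q}$ is within $h$ of $\|V\|_q$. The map $z\mapsto(z^q+\hat X)^{1/q}$ is $1$-Lipschitz, so its value at $z$ is the required estimate. ∎

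**Proof of Proposition 3:** Entries with $x\ge1$ are zero, so each table has $O(1/\epsilon)$ entries to compute. Let $I=\lceil\log_2(1/\epsilon)\rceil$ and $h=\tau/(I+1)$.

If $2^I$ divides $t$, apply Lemma 7 with $U=0$, $V=(l(\theta_t)-x)_+$ and $D=1$.

Otherwise, let $2^j$ be the largest power of two dividing $t$, and put $t'=t-2^j$. Each step has length at most $\epsilon$, so $|l(\theta_t)-l(\theta_{t'})|\le2^j\epsilon$. Apply Lemma 7 with

$$
U=(l(\theta_{t'})-x-2^j\epsilon)_+,\qquad V=(l(\theta_t)-x)_+,\qquad D=2^{j+1}\epsilon,
$$

reading the estimate of $\|U\|_q$ from the table of iteration $t'$. The same draws serve all $x$.

The recursion $t\mapsto t'$ reaches a multiple of $2^I$ within $I$ steps, so every entry has error at most $(I+1)h=\tau$. The total number of evaluations is at most

$$
C\Lambda\sum_{j=0}^I(T2^{-j}+1)\Big(\frac{2^j\epsilon}h\Big)^q\le C\Lambda^{q+1}\,T\epsilon\,\tau^{-q}.
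$$

Since $\tau^q=\kappa^q\delta^{q-1}\epsilon$, this is $O(\delta^{-q}\Lambda^{q+1})$. ∎

**Proof of Theorem 4:** Pointwise, $|u'-u|\le|s|+2\epsilon$. By (3), (5) and (6),

$$
|\hat a^q-a'^q|\le\sigma\|Y\|_k+|1-\beta^q|\,|\hat m_0^q-m_0^q|. \tag{10}
$$

Also $|\hat v-v'|\le c|\hat a-a'|$.

*Short candidates.* Here $\beta=1$ and $|Y|\le6q\epsilon(u+u')^{q-1}$. Since $\|u+u'\|_q\le3a'$, we have $\|Y\|_k\le C\epsilon a'^{q-1}$. By (7) and (10), $|\hat a-a'|\le C\sigma\epsilon\le C\kappa\delta$, which suffices for small $\kappa$. (If $a'=0$, then (10) gives $\hat a=0$.)

*Long candidates.* From $4\epsilon<|s|\le(a+\epsilon)/8$ we obtain

$$
a>31\epsilon,\qquad |s|\le a/7,\qquad |1-\beta|\le1/7,\qquad |u'-u|\le\tfrac32|s|=\tfrac32ca|1-\beta|.
$$

Thus $\|\mathbf u'-\mathbf u\|\le\frac32|s|+|1-\beta|a<a/2$, and so $a'=\|\mathbf u'\|\in[a/2,3a/2]$. Validity gives $\lambda+2ca\ge\lambda+m\ge0$. Hence $H=x-\lambda$ lies in $[2ca,3ca]$, and $u_0=(u-H)_+$.

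We first bound the error in terms of $e=u'-\beta u$. On $\{u>H\}$,

$$
|e|\ge|1-\beta|u-|u'-u|\ge\tfrac14|1-\beta|u. \tag{11}
$$

In particular, $|1-\beta|m_0\le4\|e\|_q$. On the same set, write $Y=(u'^q-u^q)+(1-\beta^q)(u^q-u_0^q)$. The mean value theorem and (11) give

$$
|Y|\le Ca|1-\beta|u^{q-1}\le Ca|e|u^{q-2}.
$$

On $\{u\le H\}$ we have $Y=u'^q-(\beta u)^q$ and $u,u'\le Ca$, so $|Y|\le Ca^{q-1}|e|$. Therefore $|Y|\le Ca|e|(a+u)^{q-2}$ everywhere. Hölder's inequality with $\frac1k=\frac1q+\frac{q-2}q$ gives

$$
\|Y\|_k\le Ca^{q-1}\|e\|_q .
$$

Since $m_0\le a$ and $\tau\le\epsilon\le a$, the last term of (10) is at most

$$
C|1-\beta|\,\tau(m_0+\tau)^{q-1}\le Ca^{q-2}\tau\,(\|e\|_q+\tau).
$$

By (7) and (10),

$$
|\hat a-a'|\le C(\sigma+\tau/a)\|e\|_q+C\tau^2/a. \tag{12}
$$

We next bound $\|e\|_q$ by the convexity gap. Let $\mathbf n=\mathbf u/a$ and $\mathbf n'=\mathbf u'/a'$. For unit vectors in $L^q$ with $q\ge2$, Clarkson's (1936) inequality states that $\|\frac{\mathbf n+\mathbf n'}2\|^q+\|\frac{\mathbf n-\mathbf n'}2\|^q\le1$. The triangle inequality followed by this one gives

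$$
J\ge\min\{a,a'\}\Big(1-\Big\|\frac{\mathbf n+\mathbf n'}2\Big\|\Big)\ge\frac a{2q}\Big\|\frac{\mathbf n-\mathbf n'}2\Big\|^q .
$$

The definitions of $\beta$ and $\psi$ give $c(a'-\beta a)=v'-v+A\delta\log\frac{a'+\epsilon}{a+\epsilon}$. Since $\mathbf u'-\beta\mathbf u=(e,0)$,

$$
\|e\|_q\le a'\|\mathbf n'-\mathbf n\|+|a'-\beta a|\le Ca^{1/k}J^{1/q}+|v'-v|+A\delta. \tag{13}
$$

Finally, $\epsilon\le a\le\bar a$ and $q\ge2$ imply

$$
(\sigma+\tau/a)\,a^{1/k}=\sigma\big(a^{1/k}+(\epsilon/a)^{1/q}\big)\le C\kappa\delta^{1/k},
$$

$$
\sigma+\tau/a\le2\kappa\epsilon^{1/k},\qquad \tau^2/a\le\kappa^2\epsilon^{3-2/q}\le\kappa\delta .
$$

Substitute (13) into (12), and use $\delta^{1/k}J^{1/q}\le\delta+J$ and $A\epsilon^{1/k}\le1$. This gives $|\hat v-v'|\le C\kappa(\delta+J+|v'-v|)$. Choose $\kappa$ so that $C\kappa\le1/16$. ∎

**Proof of Corollary 1:** (i) Put $z=v'-v$. Acceptance and Theorem 4 give

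$$
z-\frac{|z|}{16}\le\frac{J-111\delta}{16}.
$$

Thus $z\le(J-111\delta)/17$ if $z\le0$, and $z\le(J-111\delta)/15$ otherwise. In both cases $z\le J-6\delta$. By (4),

$$
F(\theta+y/2,\lambda+s/2)\le f(y/2,s/2)\le v+z/2-J\le v-3\delta.
$$

(ii) Since $\psi'\ge1$, the hypothesis gives $a-m\le2\delta$. Let $(y_*,s_*)$ minimize $f$ on $\mathcal B$. There are $r\in[\frac14,\frac12]$ and $s\in\mathcal S$ with $|s-rs_*|\le\delta$. Indeed, take $s=0$ if $|s_*|\le2\delta$, and otherwise take a grid point between $s_*/4$ and $s_*/2$.

Put $\mu_r=(1-r)m+r\mu(y_*,s_*)\ge m/2$. The function $\mu$ is convex, and $1$-Lipschitz in $s$. Proposition 1 therefore provides a candidate $(y,s)$ with $\mu(y,s)\le\mu_r+2\delta$.

The function $z\mapsto(z^q+2^q\zeta)^{1/q}-z$ is non-increasing. Comparing its values at $\mu_r$ and $m/2$ gives

$$
(\mu_r^q+2^q\zeta)^{1/q}-\mu_r\le\tfrac12\big[(m^q+4^q\zeta)^{1/q}-m\big]\le\tfrac12\,4^q(a-m).
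$$

The last step uses the concavity of $t\mapsto(m^q+t\zeta)^{1/q}$, which equals $m$ at $t=0$ and $a$ at $t=1$. Since $\beta\le2$ and $a/2\le\mu_r+\delta$, it follows that $a'\le\mu_r+C\delta$. By convexity of $\psi$,

$$
v'\le\lambda+rs_*+\psi(\mu_r)+C\delta\le f(0,0)-r\Gamma+C\delta\le v-\Gamma/4+C\delta.
$$

On the other hand, $f\ge v-2\delta-\Gamma$ on $\mathcal B$. Applying this at $(y,s)$ gives $|v'-v|\le\Gamma+C\delta$. Applying it at $(y/2,s/2)$ and using (4) gives $J\le\Gamma+C\delta$. Theorem 4 now yields

$$
\hat v\le v-\Gamma/8+C\delta .
$$

No candidate was accepted, so $\hat v>v-7\delta$. Hence $\Gamma\le8(C+7)\delta$. ∎

### A.3 Convergence of Algorithm 1

**Proof of Theorem 5:** Let $\Delta_t=F(\theta_t,\lambda_t)-v_t$. Since $m(\theta_0,1)=0$, we have $\Delta_0=0$. Since $F\ge0\ge v_T$, we have $\Delta_T\ge0$. The bisection preserves the inequalities $\Delta_{t_-}\le0$ and $\Delta_{t_+}\ge-\delta$; this requires no monotonicity of $\Delta_t$. It therefore ends at an index $t$ with

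$$
\Delta_t\le0,\qquad \Delta_{t+1}\ge-\delta .
$$

State $t$ is valid. Had a candidate been accepted there, Corollary 1(i) would give $\Delta_{t+1}\le-2\delta$. So none was accepted, and $\Delta_t=\Delta_{t+1}-\delta\ge-2\delta$. Corollary 1(ii) and Proposition 2 show that $\theta_t$ is $O(\epsilon)$-stationary.

It remains to count evaluations. The following bounds hold whether or not the states are valid.

- In each of the $T=O(1/\delta)$ iterations, generating the candidates costs $O(\epsilon^{-q}\Lambda^3)$ and testing them costs $O(\sigma^{-q}\Lambda^4)$. Both are $O(\delta^{1-q}\Lambda^4)$, because $q\ge2$.
- The tables cost $O(\delta^{-q}\Lambda^{q+1})$ in total.
- Each of the $O(\Lambda)$ bisection rounds costs $O(\delta^{-q}\Lambda)$. To see this, apply Lemma 7 with the known constant $U=(-\lambda_t)_+$, and with $V=(l(\theta_t)-\lambda_t)_+$, $D=1$ and $h=\delta/(2c)$.

The sum is $O(\delta^{-q}\Lambda^{q+2})$. ∎

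**Proof of Theorem 6:** Let $\pi_0=(1+c^{-q})/2<1$. Fix $D\ge1$ so large that $\pi_0^{k-1}(1+12c/D)<1$, and write this number as $(1-2\nu)^k$ with $0<\nu<1/2$. Put

$$
j=\Big\lfloor\frac{\nu}{20\epsilon}\Big\rfloor,\qquad t=\Big(\frac D{j^2}\Big)^q,\qquad
g(\theta)=\frac12+\frac{\cos\theta}4,\qquad h(\theta)=\frac{2+\sin j\theta}{2j^2}.
$$

Then $t=\Theta(\epsilon^{2q})$ and $tN\ge1$. We use three losses: *high* $g$, *low* $g-h$, and *outlier* $g+\frac14$. For small $\epsilon$, all three take values in $[0,1]$ and have first and second derivatives bounded by $1$.

*Instance 0.* The first $\lceil c^{-q}N\rceil\le\pi_0N$ losses are high and the rest are low. The uniform distribution on the high points has $\|w\|_k\le c$, so $R=g$.

*Instance 1.* Starting from Instance 0, replace a uniformly random set of $\lceil tN\rceil$ losses by outliers. Their fraction $t'$ lies in $[t,2t]$. At any $\theta$, let a worst-case distribution put masses $p_H,p_L,p_O$ on the three types. We show that $p_L\ge\nu$.

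Hölder's inequality on the high points and on the outliers gives

$$
p_O\le t'^{1/q}Z^{1/k},\qquad Z:=c^k-p_H^k\,\pi_0^{1-k}\ge0 .
$$

After subtracting $g-h$ from all losses, the optimal value is therefore at most $h+\frac14t'^{1/q}Z^{1/k}$.

For comparison, put $X=c^k-1$. Give the outliers the density $w=(X/t')^{1/k}$, and give all other points the constant density that makes $\mathbb Ew=1$. For small $\epsilon$ this constant lies in $[0,1]$, so $w$ is feasible. Its value is at least $\frac14t'^{1/q}X^{1/k}$. Hence

$$
X^{1/k}-Z^{1/k}\le4h\,t'^{-1/q}\le6/D .
$$

It follows that $p_H^k\pi_0^{1-k}-1=X-Z\le6kc^{k-1}/D\le12c/D$, and so $p_H\le1-2\nu$. Also $p_O\le c(2t)^{1/q}\le\nu$ for small $\epsilon$. Thus $p_L\ge\nu$, and every subgradient of $R$ in Instance 1 has the form $g'-p_Lh'$ with $p_L\ge\nu$.

*No point is $\epsilon$-stationary for both instances.* Suppose $\theta$ is $\epsilon$-stationary for Instance 0. Then $|\sin\theta'|\le6\epsilon$ whenever $|\theta'-\theta|\le\epsilon$. For such $\theta'$ we have $|\sin j\theta'|\le j|\sin\theta'|\le0.3$, and hence $|h'(\theta')|\ge1/(4j)\ge5\epsilon/\nu$. Consequently

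$$
|g'(\theta')-p_Lh'(\theta')|\ge5\epsilon-\tfrac32\epsilon>\epsilon ,
$$

so $\theta$ is not $\epsilon$-stationary for Instance 1.

Now run the algorithm on both instances with the same internal randomness. The two runs agree unless the run on Instance 0 queries an index in the random set, which has probability at most $2tQ$. The algorithm succeeds on Instance 0 with probability at least $2/3$, so it fails on Instance 1 with probability at least $2/3-2tQ$. This failure probability is at most $1/3$, which forces $Q\ge1/(6t)=\Omega(\epsilon^{-2q})$. ∎
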